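# On the Capacity of the Diamond Half-Duplex Relay Channel with Inter-Relay Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source communicates with a destination through two half-duplex Gaussian relays. There is no direct link, the schedule is fixed in advance, and power is constrained in each transmission state. If the relays do not hear each other, successive relaying is known to be optimal when the products of the link capacities of the two hops are equal. We study relays that do hear each other. For schedules in which the relays alternate, with inter-relay links in both directions, we find the capacity in closed form when the second hop is the bottleneck and the gains obey two explicit bounds. For a one-way inter-relay link, we prove that a modified product condition, with explicit side inequalities, makes the same scheme optimal among all fixed schedules. These conditions hold on an open set of gains. On that set the capacity is strictly below the cut-set bound and strictly above the capacity without interference.

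## I. Introduction

A *half-duplex* relay cannot listen while it transmits. Two such relays can offset this limitation by taking turns, which is called *successive* or *two-path* relaying. The basic model is the diamond channel, introduced for full-duplex relays in [2] and studied for half-duplex relays by Xue and Sandhu [3]. They found the largest rate of successive relaying when the relays are isolated from each other. Bagheri, Motahari and Khandani [1] showed that this rate meets their cut-set bound if

$$C_{01}C_{02}=C_{13}C_{23},\tag{1}$$

where $C_{ij}$ is the capacity of the link from node $i$ to node $j$. They later approximated the fixed-schedule capacity within a constant gap for all gains [4].

In successive relaying, however, one relay always transmits while the other listens. The resulting interference, left out in [1], is the subject of [5]–[7]. The source can remove it by dirty paper coding [6], [7], [10], and this achieves the capacity when the four main links have the same signal-to-noise ratio, at least one [8]. For general gains, achievable rates [5]–[7] and constant-gap approximations [9] are available. We know of no earlier exact result for this channel in which the capacity is below the cut-set bound.

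This paper gives such results. A dirty paper codeword carries information about the interference, and this information is useful to the destination. Using it optimally replaces $C_{02}$ and $C_{13}$ in (1) by explicit quantities $\tilde C_{02}$ and $\tilde C_{13}$, which depend on one parameter.

- Theorem 1 gives the capacity under successive schedules when $C_{13}\le C_{23}$, $C_{01}\tilde C_{02}\ge\tilde C_{13}C_{23}$, and two bounds on the gains hold. Both inter-relay links may be present.
- Theorem 2 gives the capacity under all fixed schedules when $C_{01}\tilde C_{02}=\tilde C_{13}C_{23}$ and side inequalities hold. It requires a one-way inter-relay link.
- Theorem 3 treats a simpler regime, with both links and all fixed schedules, in which the scheme meets the cut-set bound.

The scheme combines partial decode and forward [11] with multicoding at the source, in the manner of distributed decode–forward [12]. The main work is the converse, which uses several known ideas. Charging a relay for the noise it forwards comes from [13], [14], and Lemma 4 uses the expansion of El Gamal, Gohari and Nair [13]. Transportation inequalities were applied to relaying in [15]. We also use worst-case noise correlation [16], [17], an auxiliary observation that makes two signals independent [18]–[20], and Bergmans' entropy power argument [21]. The new step is to split the destination's observation into two auxiliary receivers so that three cuts are tightened at once.

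### A. Notations

Rates are in nats, and $\bar x=1-x$. Boldface letters denote sequences over time slots, and $Y[i]$ is the symbol in slot $i$. The standard circularly symmetric complex Gaussian law is $\mathcal{CN}(0,1)$.

## II. Transmission Model with Inter-Relay Links

The source, the two relays and the destination are nodes 0, 1, 2 and 3. The received signals are

$$
\begin{aligned}
Y_1&=h_{01}X_0+h_{21}X_2+Z_1,\\
Y_2&=h_{02}X_0+h_{12}X_1+Z_2,\\
Y_3&=h_{13}X_1+h_{23}X_2+Z_3,
\end{aligned}
$$

with independent white $\mathcal{CN}(0,1)$ noises. A receiving relay sends zero, and a transmitting relay observes nothing. There are four states.

| State | Relay 1 | Relay 2 | Slots |
|---|---|---|---|
| $S_1$ | Rx | Rx | $n_1$ |
| $S_2$ | Tx | Rx | $n_2$ |
| $S_3$ | Rx | Tx | $n_3$ |
| $S_4$ | Tx | Tx | $n_4$ |

All nodes know the gains. In each state the active links contain no cycle, so phase rotations at the nodes make every $h_{ij}$ real and nonnegative. We put $g_{ij}=h_{ij}^2$ and

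$$C_{ij}=\ln(1+g_{ij}),\quad C_{012}=\ln(1+g_{01}+g_{02}),\quad C_{123}=\ln\big(1+(h_{13}+h_{23})^2\big).$$

Unless stated otherwise, all gains are positive except possibly $g_{21}$.

A code of length $n$ fixes an arbitrary sequence of states. The source's symbols are functions of a uniform message $M$, and each relay's symbols are functions of its past observations. As in [1], power is constrained separately in each state. After normalization, every node has average power at most one over the slots of that state.

A rate is achievable if the destination can decode $M$ with vanishing error probability. The capacity is denoted by $C$. A schedule is *successive* if it uses only $S_2$ and $S_3$. The capacity under successive schedules, with arbitrary time split and coding, is denoted by $C_{SR}$.

## III. Upper Bounds

### A. A Gaussian Test Distribution

For a parameter $\tau\ge g_{13}$, let $\lambda$ be the larger root of

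$$(\lambda-1)\Big(\lambda-\frac{g_{12}}{\tau}\Big)=g_{02}\lambda,\qquad\text{and put}\qquad \rho=\frac{h_{12}(\lambda-1)}{h_{02}\,\tau\lambda}.\tag{2}$$

Then $\lambda>1+g_{02}$. We call $\tau$ *admissible* if $\rho<1$, which holds whenever $g_{12}\le g_{02}\tau^2$. For admissible $\tau$, define

$$k=1+\frac{(1+\tau)^2\rho^2}{1-\rho^2},\qquad \mu=\frac{g_{13}+k}{\tau+k},\tag{3}$$

$$\tilde C_{02}=\ln\frac{\lambda\mu(1+\tau)}{1+g_{13}},\qquad \tilde C_{13}=\ln(g_{13}+k).\tag{4}$$

At $g_{12}=0$ these formulas give $C_{02}$ and $C_{13}$. At $\tau=g_{13}$ we have $\mu=1$ and $\tilde C_{02}=\ln\lambda$.

In state $S_2$, write $X=(X_0,X_1)$, $c=h_{12}/\lambda$ and

$$U=h_{02}X_0+(h_{12}-c)X_1,\qquad\text{so that}\qquad Y_2=U+cX_1+Z_2.\tag{5}$$

Under the *test distribution*, $X_0$ and $X_1$ are jointly circularly symmetric Gaussian, with unit variances and correlation $\rho$.

**Lemma 1.** *The test distribution has the following properties in state $S_2$.*

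*(a) $I(U;Y_2)-I(U;Y_3)=\tilde C_{02}$ and $I(X_1;U,Y_3)=\tilde C_{13}$.*

*(b) The quantity*

$$\Phi=I(U;Y_2)-\bar\mu I(U;X_1)+\mu I(X_1;Y_3|U)$$

*equals $C_{13}+\tilde C_{02}-\bar\mu\tilde C_{13}$. For fixed $\mu$, it is stationary under changes of the input correlation and of the constant $c$ in (5).*

*(c) Let $F$ have components $F_j=a_jX_1+b_jU+N_j$, with real coefficients and i.i.d. $\mathcal{CN}(0,1)$ noises. Let $(Z_2,N)$ be jointly circularly symmetric Gaussian and independent of $X$, with*

$$E[Z_2N_j^*]=r_j=\frac c\tau a_j+\Big(1-\frac{c^2}\tau\Big)b_j.\tag{6}$$

*If $|r|<1$ and $\sum_ja_jr_j=c$, then $I(X;Y_2,F)=I(U;Y_2)+I(X;F|U)$.*

*Proof.* Put

$$y=\rho h_{02},\quad p=g_{02}-y^2,\quad \alpha=h_{12}+y-c,\quad\beta=\alpha+c,\quad u=\alpha/p,\quad d=\tau-c\beta .$$

Equation (2) gives $\tau y=(\lambda-1)c$, $\alpha=(1+\tau)y$ and $cp=yd$. The variable $U$ is $\alpha X_1$ plus an independent Gaussian of variance $p$. Hence $1/\mathrm{Var}(X_1|U)=1+\alpha^2/p=k$. Substitution yields

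$$E[UY_2^*]=p+\alpha\beta=(\lambda-1)(1+c\beta),\qquad \sigma^2:=\mathrm{Var}(Y_2)=\lambda(1+c\beta),\tag{7}$$

$$u=\frac{(1+\tau)c}{d},\qquad 1+uy=\frac{\tau-c^2}{d}=\frac{k+\tau}{1+\tau}=\frac{k+c^2}{1+c\beta}.\tag{8}$$

Part (a) follows from

$$I(U;Y_2)-I(U;Y_3)=\ln\frac{\sigma^2(k+g_{13})}{(k+c^2)(1+g_{13})},\qquad I(X_1;U,Y_3)=\ln(k+g_{13}).$$

For (b), we have $\Phi=\ln\sigma^2-\ln(k+c^2)+\mu\ln(k+g_{13})$ for all $y$ and $c$, where $k=1+\alpha^2/p$. With $\omega=(k+c^2)^{-1}-(k+\tau)^{-1}$, the derivatives at the test distribution are

$$\frac12\frac{\partial\Phi}{\partial c}=\omega u-\frac c{k+c^2},\qquad \frac12\frac{\partial\Phi}{\partial y}=\frac{h_{12}}{\sigma^2}-\omega u(1+uy).$$

Both vanish by (7) and (8).

For (c), let $\Xi=\lambda U-(\lambda-1)Y_2$. By (7), $\Xi$ is independent of $Y_2$. Its covariances with $X_1$, $U$ and $N_j$ are $\lambda-1$ times $c/\tau$, $1-c^2/\tau$ and $-r_j$, respectively. By (6), $\Xi$ is independent of $(Y_2,F)$, so $I(U;F|Y_2)=0$.

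Next, $Y_2-\sum_jr_jF_j$ is a multiple of $U$ plus $Z_2-\sum_jr_jN_j$, and the latter is independent of $(X,N)$. Thus $I(X;Y_2|U,F)=0$. The chain rule completes the proof. ∎

### B. Auxiliary Receivers with Correlated Noise

We use two receivers that satisfy Lemma 1(c).

*Receiver I* is used when $\tau=g_{13}$. It is $F=h_{13}X_1+N$, with $r=c/h_{13}$. Writing $s=g_{12}/g_{13}$, we have $r=\sqrt s/\lambda<1$. Equation (2) gives $r+1/r=(1+g_{02}+s)/\sqrt s\ge2\sqrt{1+g_{02}}$, and so

$$r^2=\frac{g_{12}}{g_{13}\lambda^2}\le\frac1{1+4g_{02}}.\tag{9}$$

*Receiver II* is used for any admissible $\tau$. With $x=g_{13}/2$ and $u$ as in (8), let

$$J=\sqrt x\,X_1+\frac u{\sqrt x}U+N_J,\qquad L=\sqrt x\,X_1-\frac u{\sqrt x}U+N_L .$$

Then $(J+L)/\sqrt2$ reproduces the destination's channel in state $S_2$. Under the test distribution,

$$I(U;X_1|J)=0,\tag{10}$$

because the $UX_1^*$ terms cancel in the exponent $|X_1|^2+|U-\alpha X_1|^2/p+|J-\sqrt xX_1-uU/\sqrt x|^2$ of the joint density.

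Degrade $L$ by an independent noise $N'\sim\mathcal{CN}(0,1)$:

$$L'=\sqrt\theta\,L+\sqrt{\bar\theta}\,N',\qquad \theta=\frac{k+x}{\tau+k-x}\in(0,1].$$

Receiver II is $F=(J,L')$. By (8), $u(1-c^2/\tau)=c(\tau+k)/\tau$, so (6) becomes

$$r=\frac{c}{\tau\sqrt x}\Big(\tau+k+x,\ -\sqrt\theta\,(\tau+k-x)\Big).$$

This gives $\sum_ja_jr_j=c$ and

$$|r|^2\le\delta:=\frac{5g_{12}}{g_{13}\lambda^2}\Big(1+\frac k\tau\Big)^2.\tag{11}$$

We use this receiver only when $\delta<1$.

Consider $\ell$ slots with arbitrary inputs. Let $T$ be a random variable such that $(\mathbf X,T)$ is independent of the noises of $L$ and $L'$. The conditional entropy power inequality [23] gives

$$\tfrac1\ell I(\mathbf X;\mathbf L'|T)\ge\phi\big(\tfrac1\ell I(\mathbf X;\mathbf L|T)\big),\qquad\phi(z)=\ln(\theta e^z+\bar\theta).$$

The function $\phi$ is convex and has slope $\mu$ at $z_0=\ln\frac{k+2x}{k+x}$. With $\kappa=\mu z_0-\phi(z_0)$, we obtain

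$$\mu I(\mathbf X;\mathbf L|T)\le I(\mathbf X;\mathbf L'|T)+\ell\kappa.\tag{12}$$

Equality holds for the test distribution and $T=(U,J)$.

For Receiver I we set $\kappa=0$ and omit terms containing $J$, whose coefficient $\bar\mu$ is zero. For a receiver with $q$ components, put

$$H_r=\ln\big[(\pi e)^{q+1}(1-|r|^2)\big],\qquad\eta=\frac{|r|^2}{1-|r|^2}.$$

Thus $H_r$ is the entropy of Gaussian noises $(Z_2,N)$ with correlation vector $r$.

In a broadcast channel, the noise correlation may be chosen freely [16]. Here it may not, because relay 2 can forward its noise. The next two lemmas bound the cost of changing it.

**Lemma 2.** *Let $\mathbf Z\sim\mathcal{CN}(0,I_\ell)$, let $T$ be any random variable, and let $|r|<1$. On an extended probability space there is a standard Gaussian array $\mathbf N=(\mathbf N_1,\dots,\mathbf N_q)$, independent of $T$, such that*

$$h(\mathbf Z)+h(\mathbf N|\mathbf Z,T)\ge\ell H_r,\qquad \tfrac1\ell\,\mathrm{Re}\,E\langle\mathbf Z,\mathbf N_j\rangle=(1-\epsilon)r_j,$$

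*where $0\le\epsilon\le2$ and $2\ell\epsilon\le I(\mathbf Z;T)$.*

*Proof.* Talagrand's inequality [22] states that any law $P$ on $\mathbb C^\ell$ can be coupled with $\mathcal{CN}(0,I_\ell)$ at mean squared distance at most $D(P\|\mathcal{CN}(0,I_\ell))$. Apply it to the law of $\mathbf Z$ given $T$. This gives a standard Gaussian $\tilde{\mathbf Z}$, independent of $T$, with

$$2\ell\epsilon:=E|\mathbf Z-\tilde{\mathbf Z}|^2\le I(\mathbf Z;T).$$

Both vectors have energy $\ell$, so $\mathrm{Re}\,E\langle\mathbf Z,\tilde{\mathbf Z}\rangle=\ell(1-\epsilon)$. Set $\mathbf N_j=r_j\tilde{\mathbf Z}+\mathbf N_j^\perp$, where $\mathbf N^\perp$ is an independent Gaussian with covariance $I-rr^{\mathsf T}$ in each slot. Then $h(\mathbf N|\mathbf Z,T)\ge h(\mathbf N^\perp)$, which is the stated entropy bound. ∎

**Lemma 3.** *Let $F$ be Receiver I or II, and consider $n_2$ slots whose inputs meet the power constraints. Suppose that each of $Z_2[i]$ and $N[i]$ is standard Gaussian and independent of $X[i]$. Suppose also that the time average of $\mathrm{Re}\,E[Z_2N_j^*]$ is $(1-\epsilon)r_j$, with $0\le\epsilon\le2$. Then*

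$$\sum_i\Big(h(Y_2[i],F[i])-\bar\mu I(X_1[i];J[i])+\kappa-H_r\Big)\le n_2(\Phi+2\eta\epsilon).$$

*Proof.* Let $\Lambda(\rho',r')$ be the value of $h(Y_2,F)-\bar\mu I(X_1;J)+\kappa$ for unit-variance Gaussian inputs with correlation $\rho'$ and Gaussian noises with correlation $r'$. The coefficients of $U$ and $F$ stay fixed. For Receiver II,

$$
\begin{aligned}
\Lambda(\rho',r')-H_{r'}&\ge I(U;Y_2)+I(X;F|U)+\kappa-\bar\mu I(X_1;J)\\
&\ge I(U;Y_2)+\mu I(X_1;Y_3|U)+\bar\mu\big[I(X_1;J|U)-I(X_1;J)\big]\\
&\ge\Phi(\rho').
\end{aligned}
$$

The second line uses (12). The third holds because the bracket equals $I(U;X_1|J)-I(U;X_1)$. All three are equalities at $(\rho,r)$, by Lemma 1(c), (12) and (10). For Receiver I, the first line already ends at $\Phi(\rho')$.

The two sides therefore have the same gradient at $(\rho,r)$. By Lemma 1(b),

$$\frac{\partial\Lambda}{\partial\rho'}=0,\qquad\nabla_{r'}\Lambda=-\frac{2r}{1-|r|^2}.\tag{13}$$

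For Receiver II we may write

$$h(Y_2,F)-\bar\mu I(X_1;J)=h(Y_2,L'|J)+\mu h(J)+\bar\mu h(J|X_1).\tag{14}$$

Each entropy on the right is at most its Gaussian value, computed from the real parts of the second moments. That value is a concave, nondecreasing function of the second-moment matrix. The same holds for $h(Y_2,F)$ with Receiver I.

Hence $\Lambda$ is concave. After averaging over slots and raising both input powers to one, the sum in the lemma is at most $n_2[\Lambda(\rho',(1-\epsilon)r)-H_r]$ for some $\rho'\in[-1,1]$. The tangent plane given by (13) bounds this by $n_2(\Phi+2\eta\epsilon)$. ∎

### C. The Bound for Successive Schedules

For any code, define

$$W=(M,\mathbf Z_1),\qquad \mathcal I=I(M;\mathbf Y_3),\qquad D=I(\mathbf Z_2;\mathbf Y_3|W),$$

where each relay's noise is taken over the slots in which it listens. Thus $D$ measures how much of the noise of relay 2 reaches the destination. Fano's inequality gives $nR\le\mathcal I+o(n)$. The cut at the destination gives

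$$\mathcal I+D\le I(W,\mathbf Z_2;\mathbf Y_3)\le n_2C_{13}+n_3C_{23}+n_4C_{123}.\tag{15}$$

**Lemma 4.** *Let $g_{21}\ge0$ be arbitrary and let $\tau=g_{13}$ be admissible. For $0\le v\le1-g_{12}/(g_{13}\lambda^2)$,*

$$C_{SR}\le\max\{C_{13}+v\ln\lambda,\ \bar vC_{23}\}.$$

*Proof.* Let $Q_i$ consist of $\mathbf Y_2$ before slot $i$ and $\mathbf Y_3$ after slot $i$. Telescoping, as in [13], gives

$$I(W;\mathbf Y_3)=I(W;\mathbf Y_2)+\sum_i\big[I(W;Y_3[i]\,|\,Q_i)-I(W;Y_2[i]\,|\,Q_i)\big].$$

All inputs in slot $i$ are functions of $W$ and the past of $\mathbf Y_2$. The noise $Z_3[i]$ is independent of $(W,Q_i)$. In state $S_3$ the summand is zero, because $Q_i$ determines $X_2[i]$.

In state $S_2$, apply Lemma 2 to $Z_2[i]$ and $T=(W,Q_i)$, and form Receiver I with the resulting noise. Then $(W,Q_i,F[i])$ has the law of $(W,Q_i,Y_3[i])$. The summand is therefore at most

$$I(W;F[i]\,|\,Y_2[i],Q_i)\le h(F[i]\,|\,Y_2[i])-H_r+\ln\pi e .$$

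Also, $I(W;\mathbf Y_2)\le\sum_{i\in S_2}(h(Y_2[i])-\ln\pi e)$.

Given $W$, the pasts of $\mathbf Y_2$ and $\mathbf Z_2$ determine each other. The chain rule then gives $\sum_{i\in S_2}I(Z_2[i];W,Q_i)\le D$. By Lemma 3,

$$\mathcal I\le n_2(C_{13}+\ln\lambda)+\eta D.$$

Add $v$ times this inequality to $\bar v$ times (15). The terms in $D$ can be dropped, since $v\eta\le\bar v$. ∎

### D. The Bound for All Fixed Schedules

**Lemma 5.** *Let $g_{21}=0$ and let $\tau$ be admissible. Let $v\in[0,1]$ and an integer $m\ge2$ satisfy*

$$\delta<1,\qquad mv\delta\le\bar v(1-\delta).\tag{16}$$

*Then $C\le\max\{K_1,K_2,K_3,K_4\}$ and $C_{SR}\le\max\{K_2,K_3\}$, where*

$$
\begin{aligned}
K_1&=v(\mu C_{02}+\bar\mu C_{012}), & K_2&=C_{13}+v(\tilde C_{02}-\bar\mu\tilde C_{13}),\\
K_3&=v\bar\mu C_{01}+\bar vC_{23}, & K_4&=v\mu\ln\big(1+\tfrac m{m-1}g_{13}\big)+\bar vC_{123}.
\end{aligned}
$$

*Proof.* Since $g_{21}=0$, the variable $W$ is equivalent to $(M,\mathbf Y_1)$ and determines $\mathbf X_0$ and $\mathbf X_1$.

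*Step 1: side information.* In state $S_4$, split $Z_3=Z'+Z''$ into independent Gaussians of variances $1-1/m$ and $1/m$. Define:

- $B$ to consist of $Y_2$ in state $S_1$ and $h_{13}X_1+Z'$ in state $S_4$;
- $V'$ to consist of $Y_3$ in state $S_3$ and $h_{23}X_2+Z''$ in state $S_4$;
- $V=(B,V')$.

Let $\mathbf Y$ and $\mathbf Z$ be the output and noise of relay 2 in state $S_2$.

Given $W$, the variable $B$ consists of known terms plus noises independent of $\mathbf Z$. Given $W$, the destination's output is equivalent to one copy of $h_{23}X_2+Z_3$ in states $S_3$ and $S_4$, together with independent noise. We can generate $V'$ from $m$ such copies that are independent given $(W,\mathbf Z_2)$. Hence

$$I(\mathbf Z;W,V)\le I(\mathbf Z_2;V'|W)\le mD.\tag{17}$$

*Step 2: merging two cuts.* In state $S_2$, generate $\mathbf J,\mathbf L,\mathbf L'$ with noises independent of $(W,V)$. The destination's output can be simulated from $(V,\mathbf J,\mathbf L)$, so

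$$\mathcal I\le I(W;V,\mathbf J,\mathbf L).$$

It can also be simulated from $(V,\mathbf Y_1)$, so

$$
\begin{aligned}
\mathcal I\le I(M;V,\mathbf J,\mathbf Y_1)&=I(W;V,\mathbf J)+h(\mathbf Y_1|V,\mathbf J)-h(\mathbf Z_1)\\
&\le I(W;V,\mathbf J)+h(\mathbf Y_1,B,\mathbf J)-h(B,\mathbf J)-h(\mathbf Z_1).
\end{aligned}
$$

Average the two bounds with weights $\mu$ and $\bar\mu$, and apply (12) with $T=(V,\mathbf J)$. With $\mathbf F=(\mathbf J,\mathbf L')$, this gives

$$\mathcal I\le I(W;V,\mathbf F)+n_2\kappa+\bar\mu\big[h(\mathbf Y_1,B,\mathbf J)-h(B,\mathbf J)-h(\mathbf Z_1)\big].\tag{18}$$

*Step 3: correlating the noises.* The right side of (18) depends only on the law of $(W,V,\mathbf F)$. We may therefore take the noise of $\mathbf F$ from Lemma 2, applied to $\mathbf Z$ and $T=(W,V)$. By (17), $2n_2\epsilon\le mD$.

The variable $V'$ is a noisy function of $(B,\mathbf Y)$, so $I(W;V,\mathbf Y)=I(W;B,\mathbf Y)$. Thus

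$$
\begin{aligned}
I(W;V,\mathbf F)&\le I(W;B,\mathbf Y)+h(\mathbf F|B,\mathbf Y)-h(\mathbf N|W,V,\mathbf Z)\\
&\le h(B,\mathbf J)+h(\mathbf Y,\mathbf L'|\mathbf J)-h(B|W)-n_2H_r .
\end{aligned}
$$

Substituting in (18) absorbs the negative term $-\bar\mu h(B,\mathbf J)$:

$$
\begin{aligned}
\mathcal I\le{}&h(\mathbf Y,\mathbf L'|\mathbf J)+n_2(\kappa-H_r)+\mu\big[h(B,\mathbf J)-h(B|W)\big]\\
&+\bar\mu\big[h(\mathbf Y_1,B,\mathbf J)-h(B|W)-h(\mathbf Z_1)\big].
\end{aligned}
$$

*Step 4: maximum entropy.* The first bracket is at most

$$h(\mathbf J)+n_1C_{02}+n_4\ln\big(1+\tfrac m{m-1}g_{13}\big).$$

Since $\mathbf Y_1$ determines $\mathbf X_1$, the second is at most

$$h(\mathbf J|\mathbf X_1)+n_1C_{012}+n_3C_{01}.$$

Bound the three remaining entropies slot by slot, and apply (14) and Lemma 3. We obtain

$$\mathcal I\le n_1(\mu C_{02}+\bar\mu C_{012})+n_2\Phi+n_3\bar\mu C_{01}+n_4\mu\ln\big(1+\tfrac m{m-1}g_{13}\big)+m\eta D.$$

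Add $v$ times this inequality to $\bar v$ times (15). By (11) and (16), $vm\eta\le\bar v$. Hence $\mathcal I\le\sum_sn_sK_s$, which proves both claims. ∎

## IV. Achievable Rate under Successive Relaying

Let $t$ be the fraction of time spent in state $S_2$.

**Lemma 6.** *Take jointly Gaussian unit-variance inputs with real correlation in $(-1,1)$, and define $U$ by (5) for a real constant $c$. Suppose that $I(U;Y_3)>0$ in state $S_2$, and put*

$$a=I(U;Y_2)-I(U;Y_3),\qquad b=I(X_1;U,Y_3).$$

*If $0\le ta\le\bar tC_{23}$ and $tb\le\bar tC_{01}$, then the rate $t(C_{13}+a)$ is achievable with a successive schedule, for any $g_{21}$.*

*Proof.* Transmission proceeds in many blocks, each consisting of $S_3$ followed by $S_2$. The source knows the codeword of relay 2, provided that relay 2 decoded correctly. By dirty paper coding [10], state $S_3$ then provides two reliable links. One has rate $\bar tC_{01}$ from the source to relay 1. The other has rate $\bar tC_{23}$ from relay 2 to the destination.

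For the $\ell$ slots of state $S_2$, draw two independent Gaussian codebooks, with a small $\zeta>0$.

- The $U$-codebook has rate $I(U;Y_2)-\zeta$ and is divided into $e^{\ell a}$ equal bins.
- The $X_1$-codebook has rate $b-\zeta$ and is divided into subcodebooks of rate $I(U;X_1)+\zeta$.

The message of a block selects a $U$-codeword and an $X_1$-subcodebook. Its rate per slot of $S_2$ is

$$I(U;Y_2)+I(X_1;Y_3|U)-3\zeta=a+C_{13}-3\zeta.$$

The block is sent as follows.

1. By the covering lemma [23], the source finds an $X_1$-codeword in the subcodebook that is jointly typical with the $U$-codeword. It sends the index to relay 1 in state $S_3$, which is possible since $tb\le\bar tC_{01}$.
2. In state $S_2$, relay 1 transmits this codeword. The source transmits $X_0$, computed from (5).
3. Relay 2 decodes the $U$-codeword. It forwards the bin index in the next state $S_3$, which is possible since $ta\le\bar tC_{23}$.
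4. The destination finds the $U$-codeword in its bin, which has rate $I(U;Y_3)-\zeta$. It then decodes the $X_1$-codeword from $(\mathbf U,\mathbf Y_3)$.

Each decoding step succeeds by the packing lemma. The usual quantization and power back-off [23] handle the Gaussian alphabets. The loss in the last block vanishes as the number of blocks grows. ∎

By Lemma 1(a), the test distribution has $a=\tilde C_{02}$ and $b=\tilde C_{13}$. Here $\tilde C_{02}\ge\ln\lambda>0$, because $(z+k)/(z+1)$ is decreasing in $z$. Choose $t=C_{23}/(C_{23}+\tilde C_{02})$. Then

$$R_\tau=\frac{C_{23}(C_{13}+\tilde C_{02})}{C_{23}+\tilde C_{02}}\quad\text{is achievable if}\quad C_{01}\tilde C_{02}\ge\tilde C_{13}C_{23}.\tag{19}$$

We can now state the conditions for optimality. The relays may be relabeled in each result.

**Theorem 1.** *Let $g_{21}\ge0$ be arbitrary. Take $\tau=g_{13}$ in (2)–(4), and assume that it is admissible. If*

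$$C_{01}\ln\lambda\ge\tilde C_{13}C_{23}\qquad\text{and}\qquad\frac{g_{12}}{g_{13}\lambda^2}\le\frac{C_{13}+\ln\lambda}{C_{23}+\ln\lambda}\le1,\tag{20}$$

*then*

$$C_{SR}=\frac{C_{23}(C_{13}+\ln\lambda)}{C_{23}+\ln\lambda}.$$

*Proof.* Achievability follows from (19). For the converse, take $v=(C_{23}-C_{13})/(C_{23}+\ln\lambda)$ in Lemma 4. This choice is allowed by (20), and both terms of the maximum equal the stated rate. ∎

The first condition in (20) says that the second hop is the bottleneck. At $g_{12}=0$ it becomes $C_{01}C_{02}\ge C_{13}C_{23}$. By (9), all the other hypotheses hold if

$$g_{12}\le g_{02}g_{13}^2\qquad\text{and}\qquad 0\le C_{23}-C_{13}\le4g_{02}(C_{02}+C_{13}).$$

The interference may therefore be much stronger than the main links.

Successive relaying that only cancels the interference achieves at most the same formula with $C_{02}$ in place of $\ln\lambda$. Under (20), it is thus strictly suboptimal when $C_{13}<C_{23}$.

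**Theorem 2.** *Let $g_{21}=0$, and suppose that an admissible $\tau$ satisfies*

$$C_{01}\tilde C_{02}=\tilde C_{13}C_{23}.\tag{21}$$

*Suppose that some $v\in[0,1]$ and some integer $m\ge2$ satisfy (16) and*

$$v(C_{23}-\bar\mu C_{01})=C_{23}-R_\tau.\tag{22}$$

*Then $C_{SR}=R_\tau$. If also $K_1\le R_\tau$ and $K_4\le R_\tau$, then $C=R_\tau$.*

*Proof.* Achievability again follows from (19). Equation (22) says that $K_3=R_\tau$. By (21) and (22),

$$K_2=C_{13}+\frac{\tilde C_{02}}{C_{23}}\,v(C_{23}-\bar\mu C_{01})=C_{13}+\tilde C_{02}\Big(1-\frac{R_\tau}{C_{23}}\Big)=R_\tau .$$

Lemma 5 completes the proof. ∎

For example, take $g_{02}=8.1$, $g_{13}=10$, $g_{23}=100$ and $g_{12}=\tau=20$. Then $\lambda=10$, and (21) gives $g_{01}\approx146.5$. We find $v\approx0.593$ and $\delta\approx0.135$, so (16) holds with $m=2$. Also $K_1\approx2.04$ and $K_4\approx3.13$. Hence $C=R_\tau\approx3.153$ nats. Canceling the interference gives about $3.112$ nats.

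**Corollary 1.** *Under the hypotheses of Theorem 1, or the hypotheses of Theorem 2 for $C_{SR}$, the rate $R_\tau$ is strictly below the cut-set bound if $C_{13}\ne C_{23}$.*

*Proof.* Evaluate the cut-set bound with the time split of (19). Use the test distribution in $S_2$ and independent Gaussian inputs in $S_3$. We label each cut by its source side.

- Cut $\{0\}$ equals $tI(X_0;Y_2|X_1)+\bar tC_{01}$. It exceeds $R_\tau$, since $\bar tC_{01}\ge t\tilde C_{13}$ and $I(X_0;Y_2|X_1)=C_{13}+\tilde C_{02}-\tilde C_{13}+I(U;X_1|Y_2)$. The last term is positive because $\Xi$ is correlated with $X_1$.
- Cut $\{0,1\}$ equals $tI(X;Y_2,Y_3)$. It exceeds $t[I(U;Y_2)+I(X_1;Y_3|U)]=R_\tau$, since $c\ne0$ and the actual noises are independent.
- Cut $\{0,2\}$ is at least $\bar t(C_{01}+C_{23})\ge t(\tilde C_{13}+\tilde C_{02})>R_\tau$.
- Cut $\{0,1,2\}$ equals $tC_{13}+\bar tC_{23}=R_\tau$.

A small change of $t$ raises the last cut and keeps the others above $R_\tau$. ∎

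Condition (1) defines a surface in the space of gains. Condition (21) has the free parameter $\tau$, so interference turns this surface into a set with interior.

**Corollary 2.** *Consider a channel without inter-relay links that satisfies (1), $C_{01}>C_{13}$, $C_{13}\ne C_{23}$ and $g_{13}g_{23}>4$. Every neighborhood of it contains a nonempty open set of gains $(g_{01},g_{02},g_{13},g_{23},g_{12})$, with $g_{21}=0$, on which Theorem 2 gives $C$. On this set, $C$ is strictly larger than the capacity with the inter-relay link removed.*

*Proof.* At $g_{12}=0$ we have $k=1$ and $\delta=0$. Choose $\tau>g_{13}$ so that $\bar\mu=C_{13}/C_{01}$. Then (22) gives $v=t\in(0,1)$, and (1) gives $v\bar\mu=\bar t$. Consequently

$$R_\tau-K_1=\bar t(C_{01}+C_{02}-C_{012})>0,$$

$$\lim_{m\to\infty}(R_\tau-K_4)=\bar t(C_{13}+C_{23}-C_{123})>0,$$

where the last inequality is equivalent to $g_{13}g_{23}>4$. Fix a large $m$. Vary $(g_{02},g_{13},g_{23},g_{12},\tau)$, and define $g_{01}$ by (21) and $v$ by (22). All inequalities remain strict nearby.

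To see that the resulting gains fill an open set, it suffices to show that $\partial_\tau(\tilde C_{13}/\tilde C_{02})\ne0$ when $g_{12}>0$. Lemma 1(b) gives $\partial_\tau\tilde C_{02}=\bar\mu\,\partial_\tau\tilde C_{13}$, so

$$\partial_\tau\frac{\tilde C_{13}}{\tilde C_{02}}=\frac{\tilde C_{02}-\bar\mu\tilde C_{13}}{\tilde C_{02}^2}\,\partial_\tau\tilde C_{13}.$$

At the starting point the numerator is $C_{13}(C_{23}-C_{13})/C_{01}\ne0$. By (2), $\lambda$, $\rho$ and $(1+\tau)\rho$ have negative derivatives in $\tau$ when $g_{12}>0$. Hence $\partial_\tau\tilde C_{13}<0$.

Finally, remove the inter-relay link. Weight the cuts $\{0\}$, $\{0,1\}$ and $\{0,1,2\}$ by $v\bar\mu$, $v\mu$ and $\bar v$. The four states then contribute at most

$$K_1,\qquad C_{13}+v(C_{02}-\bar\mu C_{13}),\qquad K_3,\qquad K_4.$$

The second value is below $K_2$. Indeed, $(z+k)\ln\frac{z+k}{z+1}$ is decreasing in $z$, which gives

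$$\tilde C_{02}-\bar\mu(\tilde C_{13}-C_{13})=\ln\lambda-\ln\frac{\tau+k}{\tau+1}+\mu\ln\frac{g_{13}+k}{g_{13}+1}\ge\ln\lambda>C_{02}.$$

So only a schedule concentrated on $S_3$ could reach $R_\tau$ in the cut-set bound. That schedule has zero rate across cut $\{0,1\}$. ∎

There is also a simpler regime in which the scheme meets the cut-set bound. It allows links in both directions.

**Theorem 3.** *Let $g_{21}\ge0$ be arbitrary, and put*

$$G_0=\ln\Big(1+\frac{g_{02}g_{12}}{(1+g_{02})^2(1+g_{13})}\Big).$$

*Suppose that $C_{01}(C_{02}+G)=(C_{13}+G)C_{23}$ for some $G\in[0,G_0]$. Suppose also that some $v\in[0,1]$ satisfies*

$$vC_{02}+\bar vC_{13}=vC_{01}+\bar vC_{23}\ge\max\{vC_{012},\bar vC_{123}\}.$$

*Then $C=vC_{01}+\bar vC_{23}$.*

*Proof.* Independent inputs and Costa's choice $c=h_{12}/(1+g_{02})$ give $(a,b)=(C_{02}+G_0,\ C_{13}+G_0)$ in Lemma 6. Canceling the interference and forwarding two separate messages corresponds to $(a,b)=(C_{02},C_{13})$. Sharing state $S_2$ between these schemes gives $(C_{02}+G,\ C_{13}+G)$.

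With $t=C_{23}/(C_{23}+C_{02}+G)$, the resulting rate is

$$t(C_{02}+C_{13}+G)=tC_{02}+\bar tC_{01}=tC_{13}+\bar tC_{23}.$$

Averaging the last two expressions with weights $v$ and $\bar v$ shows that it equals $vC_{01}+\bar vC_{23}$. For the converse, apply the same weights to the cuts $\{0\}$ and $\{0,1,2\}$. By hypothesis, no state contributes more than this rate. ∎

For example, Theorem 3 applies in a neighborhood of $(C_{01},C_{02},C_{13},C_{23})=(4,2,5,2)$ whenever $G_0>1$. At that point $G=1$, $v=0.6$ and $C=3.2$.

## V. Conclusion

With inter-relay interference, the product condition (1) is replaced by $C_{01}\tilde C_{02}=\tilde C_{13}C_{23}$. For a one-way link, and under the side conditions of Theorem 2, this condition gives the capacity over all fixed schedules. It holds on an open, though typically thin, set of gains where the cut-set bound is not tight. For links in both directions, Theorem 1 gives the capacity of successive schedules in the regime (20), and Theorem 3 gives the capacity over all fixed schedules in a regime where the cut-set bound is tight.

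We have not extended Theorem 2 to $g_{21}>0$. Its converse uses the fact that the signal of relay 1 does not depend on the noise of relay 2. The capacity outside the stated regimes, and with data-dependent schedules, is not determined here.
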